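\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\ee}{\mathrm{e}}
\newenvironment{prf}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par}

\begin{document}
\begin{frontmatter}

\title{Global Tracking of Flexible-joint Robots from Motor Positions, and the Role of Link Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the global tracking problem for a flexible-joint robot with $n$ joints when only the motor positions are measured. The model is known and has linear springs, uniformly positive definite inertias and a link potential of at most linear growth. The reference and its first five derivatives are bounded. A controller of order $4n+1$ gives exponential convergence, at any prescribed rate, from every initial state of the robot. If the motor inertia and both damping matrices are constant, with zero damping allowed, all signals are bounded. If the motor parameters are constant and the links are uniformly damped, the closed loop is uniformly globally asymptotically stable. In the remaining cases the observer gain is unbounded. Link damping cannot be dropped from the stability statement. For a certain smooth periodic $2\times2$ inertia matrix and undamped links, every locally Lipschitz controller that reads only motor positions and velocities, and makes a small nonconstant periodic reference uniformly asymptotically stable, has solutions of unbounded energy.
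\end{abstract}

\end{frontmatter}

\section{Introduction}

In a flexible-joint robot (FJR) each link is driven through a spring. The task is specified for the links, whereas the encoders are often mounted only on the motors. When the whole state is measured, global tracking is obtained by feedback linearization \citep{spong} or by passivity and backstepping \citep{brogliato}. With link positions only, \citet{nicosia} obtain semiglobal tracking. Global designs based on approximate differentiation are reported in \citet{loria} and \citet{avila}; the latter uses both link and motor positions. Motor positions alone suffice for global \emph{set-point} control \citep{ailon,ortega}. For \emph{tracking} from motor-side measurements, the results known to us are semiglobal \citep{jankovic}, as are those given by the general separation principle of \citet{teel}. The difficulty is that the Coriolis forces are quadratic in an unmeasured velocity, with coefficients that depend on an unmeasured position. \citet{pralyastolfi} make the separation principle global under a detectability assumption on the norm of the state; see also \citet{astolfipraly}. For undamped links, however, a very fast motion can be almost invisible at the motors.

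In the port-Hamiltonian (pH) framework, \citet{reyes17} use virtual systems and differential passivity to obtain exponential tracking for FJRs. Their controller uses the full state together with the link acceleration and jerk, and they leave the removal of the last two as an open problem. The design is extended and tested in \citet{reyes20}. \citet{javanmardi} remove the velocities for a class of underactuated pH systems with constant inertia and measured positions.

In this paper the exponential tracking of \citet{reyes17} is obtained, globally and at any prescribed rate, from the $n$ motor positions alone (Theorem~\ref{th:main}). We use their model, with the uniformity conditions of Assumption~\ref{as:1}. All controller states are bounded when the motor inertia and the damping matrices are constant, which includes lossless robots. The key is an energy estimate whose right-hand side is measured and vanishes on the reference. With constant motor parameters and uniformly damped links, the closed loop is also uniformly globally asymptotically stable. We then construct an undamped two-joint model for which this last property is unattainable, for small nonconstant periodic references, by any locally Lipschitz motor-side controller (Theorem~\ref{th:no}).

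Section 2 collects the preliminaries and outlines the design. Section 3 presents the model and a state feedback. The motor-position controller is given in Section 4 and the undamped example in Section 5. Section 6 concludes.

\section{Virtual systems, contraction and total stability}

Norms are Euclidean. We write $c$ for positive constants that depend only on the model, the reference and the design, and $c_R$ for constants that may also depend on a bound $R$. They may change from line to line and never depend on the initial time. Uniform asymptotic stability and its global version are abbreviated UAS and UGAS.

\subsection{Virtual systems}

\begin{definition}[\citealp{wang}]
A \emph{virtual system} for a given system is a differential equation, driven by signals of that system, which has the actual trajectory among its solutions. It is \emph{contracting} if any two solutions driven by the same signals approach each other exponentially.
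\end{definition}

A contracting virtual system driven only by measured signals is an observer.

\subsection{Total stability}

We use Malkin's theorem in the following form \citep[Section 56]{hahn}.

\begin{lemma}\label{le:total}
Let $f(t,x)$ be continuous, and Lipschitz in $x$ near $0$ uniformly in $t$. Suppose that $0$ is a UAS equilibrium of $\dot x=f(t,x)$. For each small $\varrho>0$ there is $\delta>0$ with the following property. If a $C^1$ curve on $[0,T]$ has $x(0)=0$, and $|\dot x-f(t,x)|\le\delta$ whenever $|x|\le\varrho$, then $|x|<\varrho$ on $[0,T]$.
\end{lemma}

\subsection{Design procedure}

The controller is built in three steps.
\begin{enumerate}
\item Find a state feedback that makes the tracking error strictly passive with respect to an input error.
\item Build a scalar $r$, driven by measured signals, that dominates the tracking error after a finite time.
\item Build a contracting virtual system with gain scheduled by $r$, and evaluate the feedback on its saturated state.
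\end{enumerate}
This architecture follows \citet{pralyastolfi}. It combines norm estimators \citep{krichman}, high-gain observers \citep{gauthier}, saturation \citep{esfandiari} and an updated gain \citep{praly}. The new point in the design is step 2 for undamped links, where $r$ cannot rely on the initial energy being forgotten.

\section{Flexible-joint robots as port-Hamiltonian systems}

Let $q,\theta\in\R^n$ be the link and motor positions, $v=\dot q$ and $\omega=\dot\theta$. The momenta are $p_\ell=M_\ell(q)v$ and $p_m=M_m(\theta)\omega$. The FJR is the pH system with Hamiltonian
\begin{equation*}
\begin{split}
H={}&\tfrac12p_\ell^\top M_\ell^{-1}p_\ell+\tfrac12p_m^\top M_m^{-1}p_m\\
&+P_\ell(q)+\tfrac12(\theta-q)^\top K(\theta-q),
\end{split}
\end{equation*}
damping matrices $D_\ell(q)$ and $D_m(\theta)$, and port $(u,\omega)$. Here $K=K^\top>0$ is constant. An invertible input matrix $B_m(\theta)$ can be absorbed in $u$, since $\theta$ is measured. In the state $x=(\theta,\omega,q,v)$ the equations are
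\begin{equation}\label{eq:plant}
\begin{split}
M_\ell\dot v+(C_\ell+D_\ell)v+\nabla P_\ell(q)&=K(\theta-q),\\
M_m\dot\omega+(C_m+D_m)\omega+K(\theta-q)&=u,
\end{split}
\end{equation}
where $C_\ell(q,v)$ and $C_m(\theta,\omega)$ are the Coriolis matrices given by the Christoffel symbols. Both $\dot M_\ell-2C_\ell$ and $\dot M_m-2C_m$ are skew-symmetric, and
\begin{equation}\label{eq:power}
\dot H=\omega^\top u-v^\top D_\ell v-\omega^\top D_m\omega .
\end{equation}

\begin{assumption}\label{as:1}
The model is smooth and known, and:
\begin{itemize}
\item $M_\ell,M_m\ge mI$ for some $m>0$, and $D_\ell,D_m$ are symmetric and positive semidefinite;
\item $|P_\ell(q)|\le c(1+|q|)$;
\item the reference $q_d$ is $C^5$, and $q_d,\dot q_d,\dots,q_d^{(5)}$ are bounded on $[0,\infty)$.
\end{itemize}
\end{assumption}

No upper bound on the inertias is required. The condition on $P_\ell$ holds for gravity acting on a serial chain with revolute or prismatic joints. We distinguish three classes of robots satisfying Assumption~\ref{as:1}.
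\begin{itemize}
\item[(G)] \emph{General:} there is no further condition.
\item[(C)] \emph{Constant:} $M_m$, $D_m$ and $D_\ell$ are constant. The damping matrices may be singular or zero.
\item[(D)] \emph{Damped:} $M_m$ and $D_m$ are constant, and $D_\ell(q)\ge dM_\ell(q)$ for some $d>0$.
\end{itemize}
The standard model of \citet{spong}, with or without viscous friction, belongs to (C).

Substituting $q=q_d$ in \eqref{eq:plant} determines $\theta_d$, then the reference state $x_d=(\theta_d,\omega_d,q_d,v_d)$ and the input $u_d$. A tilde denotes the deviation from the reference, for example $\tilde u=u-u_d$. With $G(\theta)=M_m^{-1}(\theta)K$, put
\begin{equation*}
e=(e_1,e_2,e_3,e_4)=\big(\tilde\theta,\ \tilde\omega,\ G(\theta)\tilde q,\ G(\theta)\tilde v\big).
\end{equation*}
Then $|e|\le c|\tilde x|$, and $|\tilde x|\le c_R|e|$ when $|e|\le R$. The motor equation gives
\begin{equation*}
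\dot e_2=e_3+M_m^{-1}\big(K(q_d-\theta)-(C_m+D_m)\omega+u\big)-\dot\omega_d ,
\end{equation*}
and $\dot e_3=e_4+\dot GG^{-1}e_3$. Hence the error dynamics is triangular:
\begin{equation}\label{eq:error}
\dot e_i=e_{i+1}+\phi_i(e,t)+B_i(\theta)\tilde u,\qquad i=1,\dots,4 .
\end{equation}
Here $e_5=0$, $\phi_1=0$, $B_2=M_m^{-1}$, and the other $B_i$ vanish. Each $\phi_i$ depends only on $e_1,\dots,e_i$ and $t$, and $\phi_i(0,t)=0$. In classes (C) and (D) the first three equations are linear:
\begin{equation}\label{eq:linear}
\begin{split}
\dot e_1&=e_2,\qquad \dot e_3=e_4,\\
\dot e_2&=e_3-Ge_1-M_m^{-1}D_me_2+M_m^{-1}\tilde u .
\end{split}
\end{equation}

All time-varying maps in this section are smooth functions of the state and of $q_d,\dots,q_d^{(4)}$. They are therefore bounded and Lipschitz, jointly in the state and in $t\ge0$, as long as the state ranges over a bounded set.

The next lemma is a version of the controller of \citet{reyes17}, whose structure goes back to \citet{slotine} and \citet{brogliato}. We include the proof to fix the estimates used later.

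\begin{lemma}\label{le:state}
Let $\beta>0$. There are maps $\kappa(e,t)$ and $V(e,t)\ge0$ of the above type, with $\kappa(0,t)=0$, such that $\tilde u=\kappa(e,t)+w$ gives
\begin{equation}\label{eq:V}
\dot V\le-2\beta V+c\sqrt V\,|w| .
\end{equation}
Moreover, $V\le c_R|e|^2$ if $|e|\le R$, and $|e|^2\le c_RV$ if $V\le R$.
\end{lemma}

\begin{prf}
Define successively
\begin{align*}
v_r&=v_d-\beta\tilde q,\qquad s_\ell=v-v_r,\\
\tau&=M_\ell\dot v_r+(C_\ell+D_\ell)v_r+\nabla P_\ell-\beta M_\ell s_\ell-\tilde q,\\
\theta_r&=q+K^{-1}\tau,\qquad \theta_e=\theta-\theta_r,\\
\omega_r&=\dot\theta_r-\beta\theta_e-Ks_\ell,\qquad s_m=\omega-\omega_r,\\
u_d+\kappa&=M_m\dot\omega_r+(C_m+D_m)\omega_r+K(\theta-q)\\
&\quad-\beta M_ms_m-\theta_e .
\end{align*}
The derivatives are computed along \eqref{eq:plant}. Since $\theta_r$ depends on $(q,v,t)$ and $\omega_r$ on $(q,v,\theta,t)$, none of them contains $u$. The closed loop is
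\begin{align*}
\dot{\tilde q}&=-\beta\tilde q+s_\ell,\\
M_\ell\dot s_\ell&=-(C_\ell+D_\ell+\beta M_\ell)s_\ell-\tilde q+K\theta_e,\\
\dot\theta_e&=-\beta\theta_e-Ks_\ell+s_m,\\
M_m\dot s_m&=-(C_m+D_m+\beta M_m)s_m-\theta_e+w .
\end{align*}
For $V=\frac12(|\tilde q|^2+s_\ell^\top M_\ell s_\ell+|\theta_e|^2+s_m^\top M_ms_m)$, skew-symmetry gives $\dot V\le-2\beta V+s_m^\top w$. This implies \eqref{eq:V}.

Along $(x_d,u_d)$ the four equations give in turn $s_\ell=0$, $\theta_e=0$, $s_m=0$ and $w=0$. Thus $\kappa(0,t)=0$. The map $(q,v,\theta,\omega)\mapsto(\tilde q,s_\ell,\theta_e,s_m)$ is triangular with identity diagonal. It has a global smooth inverse and sends $x_d$ to $0$. Together with $M_\ell,M_m\ge mI$, this gives the two bounds.
\end{prf}

\section{Trajectory tracking controller using motor positions}

\subsection{An energy estimate from motor signals}

The controller has access to the mismatch
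\begin{equation*}
\sigma=|\theta-\theta_d|+|u-u_d| .
\end{equation*}

\begin{lemma}\label{le:N}
There are constants $k>0$ and $\mu,\nu\ge0$, and a $C^1$ function $N(e,t)\ge\max\{1,|e|\}$ with $N\le c_R$ for $|e|\le R$, such that for every input
\begin{equation}\label{eq:N}
\dot N\le-\mu N+\nu+k\sigma .
\end{equation}
One can take $\mu=0<\nu$ in class (G), $\mu=\nu=0$ in class (C), and $\mu,\nu>0$ in class (D).
\end{lemma}

\begin{prf}
In each case we construct $W_0\ge c^{-1}|e|^2-c$. We then set $N=\sqrt W$, where $W=c_1W_0+c_2$ and $c_1,c_2$ are so large that $W\ge1+|e|^2$.

\emph{Class (G).} Take $W_0=H+\frac12|e_1|^2$. The lower bound holds because the quadratic terms in $\theta-q$ and $e_1$ dominate $P_\ell$. By \eqref{eq:power}, $\dot W_0\le\omega^\top u+e_1^\top e_2\le cN(1+\sigma)$. Dividing by $N$ gives \eqref{eq:N}.

\emph{Class (C).} Subtract from \eqref{eq:power} the same identity along $x_d$. Since the dissipation is a convex function of the velocities,
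\begin{equation}\label{eq:shift}
\tfrac{d}{dt}\big(H(x)-H(x_d)\big)\le\omega^\top\tilde u+g_2^\top e_2+g_4^\top e_4,
\end{equation}
where $g_2=u_d-2D_m\omega_d$ and $g_4=-2G^{-\top}D_\ell v_d$. The last two terms are not measured, but they can be integrated by parts through \eqref{eq:linear}. Put
\begin{equation*}
\lambda_3=g_4,\quad\lambda_2=-\dot g_4,\quad
\lambda_1=g_2-\dot\lambda_2+D_mM_m^{-1}\lambda_2,
\end{equation*}
and $\Psi=\sum_{i=1}^3\lambda_i^\top e_i$. The $\lambda_i$ and their first derivatives are bounded by Assumption~\ref{as:1}. From \eqref{eq:linear},
\begin{equation*}
\dot\Psi=g_2^\top e_2+g_4^\top e_4+(\dot\lambda_1-G^\top\lambda_2)^\top e_1+\lambda_2^\top M_m^{-1}\tilde u .
\end{equation*}
Take $W_0=H(x)-H(x_d)+\frac12|e_1|^2-\Psi$. The lower bound persists because $|\Psi|\le c|e|$. By \eqref{eq:shift},
\begin{equation*}
\dot W_0\le\omega^\top\tilde u+e_1^\top e_2+c\sigma\le cN\sigma .
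\end{equation*}

\emph{Class (D).} System \eqref{eq:linear}, with state $y=(e_1,e_2,e_3)$ and inputs $(\tilde u,e_4)$, is observable from $e_1$. Adding and subtracting a stabilizing output injection gives a positive definite quadratic form $Q(y)$ with
\begin{equation*}
\begin{split}
\dot Q&\le-2|y|^2+c|y|(\sigma+|e_4|)\\
&\le-|y|^2+c|v|^2+c|y|(1+\sigma).
\end{split}
\end{equation*}
The function $E=\frac12v^\top M_\ell v+P_\ell+\frac12q^\top Kq$ satisfies
\begin{equation*}
\dot E=v^\top K\theta-v^\top D_\ell v\le-d\,v^\top M_\ell v+c|v|(1+\sigma).
\end{equation*}
For large $c_0$, the function $W_0=Q+c_0E$ thus satisfies
\begin{equation*}
\dot W_0\le-|y|^2-v^\top M_\ell v+cN(1+\sigma).
\end{equation*}
Since $W\le c(1+|y|^2+v^\top M_\ell v)$ and $N\ge1$, we obtain $\dot W\le-2\mu W+cN(1+\sigma)$ for some $\mu>0$.
\end{prf}

In class (C) we also need to know that a persistent error produces a mismatch.

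\begin{lemma}\label{le:obs}
In class (C), for each $R\ge1$ there is $\delta_R>0$ such that $\int_t^{t+1}\sigma\ge\delta_R$ for every solution with $1\le|e|\le R$ on $[t,t+1]$.
\end{lemma}

\begin{prf}
Otherwise there is a sequence of such solutions with $\int\sigma\to0$. Translate their intervals to $[0,1]$. By \eqref{eq:error}, the functions $e_1$, $e_3$, $e_4$ and $e_2-M_m^{-1}\int_0^t\tilde u$ are uniformly bounded and uniformly Lipschitz. Hence $e$ converges uniformly along a subsequence. The limit has $|e|\ge1$ and $e_1=0$, and it satisfies the integral form of \eqref{eq:linear} with $\tilde u=0$. This forces $e_2=0$, then $e_3=0$, then $e_4=0$, a contradiction.
\end{prf}

\subsection{Tracking controller design}

For $r\ge1$, let $\sat_r$ project each of the four blocks of a vector in $\R^{4n}$ onto the ball of radius $r$. This map is $1$-Lipschitz. Choose a continuous nondecreasing $\Lambda(r)\ge1$ that is a Lipschitz constant of $\kappa(\cdot,t)$ and of each $\phi_i(\cdot,t)$ on the range of $\sat_r$, for all $t$.

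Let $(a_1,\dots,a_4)=(4,6,4,1)$, and define the matrix $A$ by $(A\eta)_i=\eta_{i+1}-a_i\eta_1$, with $\eta_5=0$. Its only eigenvalue is $-1$. Let $\Pi>0$ solve $\Pi A+A^\top\Pi=-2I$; then $|\Pi|\ge1$. With the constants of Lemma~\ref{le:N} for the class under consideration, set
\begin{equation*}
k_1=\mu+2\nu+6k,\qquad \gamma=4|\Pi|(2k_1+1+\beta),
\end{equation*}
\begin{equation*}
L(r)=\gamma\left(\int_r^\infty\frac{ds}{s^2\Lambda(s)}\right)^{-1}.
\end{equation*}
It follows that
\begin{equation}\label{eq:L}
L\ge\gamma r\Lambda,\qquad \frac{dL}{dr}=\frac{L^2}{\gamma r^2\Lambda}.
\end{equation}
For example, $\Lambda=\Lambda_0r^j$ gives $L=\gamma(j+1)\Lambda_0r^{j+1}$. For $r<1$ we put $\sat_r=\sat_1$ and $L(r)=L(1)$.

The controller has state $(e_v,r)\in\R^{4n}\times\R$ and is given by
\begin{align}
\dot e_{v,i}&=e_{v,i+1}+\phi_i(\sat_re_v,t)+B_i(\theta)\tilde u\nonumber\\
&\quad+a_iL(r)^i(\theta-\theta_d-e_{v,1}),\label{eq:virtual}\\
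\dot r&=-\mu r+2\nu+2k\sigma,\label{eq:r}\\
u&=u_d+\kappa(\sat_re_v,t),\label{eq:u}
\end{align}
for $i=1,\dots,4$, with $e_{v,5}=0$. It is locally Lipschitz, and its only measurement is $\theta$. While $|e|\le r$, the actual error $e$ solves \eqref{eq:virtual}, which is then a virtual system for \eqref{eq:error}.

\begin{proposition}\label{pr:contract}
Suppose that $r\ge1$ and $|\dot r|\le k_1r\Lambda(r)$ on an interval starting at $t_1$. Let $\Delta$ be the difference of two solutions of \eqref{eq:virtual} driven by the same $\theta$, $u$ and $r$. Put $\eta_i=L^{5-i}\Delta_i$. Then, on that interval,
\begin{equation*}
\Lambda(r)|\Delta(t)|\le|\eta(t)|\le c\,\ee^{-2\beta(t-t_1)}|\eta(t_1)| .
\end{equation*}
\end{proposition}

\begin{prf}
The first inequality follows from $L\ge\Lambda\ge1$. We have
\begin{equation*}
\dot\eta=LA\eta+\frac{\dot L}{L}\operatorname{diag}(4I,3I,2I,I)\eta+\Phi ,
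\end{equation*}
where triangularity gives $|\Phi_i|\le L^{5-i}\Lambda|(\Delta_1,\dots,\Delta_i)|\le\Lambda|\eta|$. By \eqref{eq:L}, $|\Phi|\le2L|\eta|/\gamma$ and $|\dot L|/L\le k_1L/\gamma$. For $U=\eta^\top\Pi\eta$ it follows that
\begin{equation*}
\begin{split}
\dot U&\le-2L\Big(1-\frac{|\Pi|(4k_1+2)}{\gamma}\Big)|\eta|^2\\
&\le-L|\eta|^2\le-4\beta U .
\end{split}
\end{equation*}
\end{prf}

\begin{theorem}[Tracking from motor positions]\label{th:main}
Let Assumption~\ref{as:1} hold and let $\beta>0$. Consider \eqref{eq:plant} in closed loop with \eqref{eq:virtual}--\eqref{eq:u}. The initial state is arbitrary, except that in class (C) we take
\begin{equation*}
r(t_0)\ge r_*:=\sup\{N(e,t):|e|\le1,\ t\ge0\}.
\end{equation*}
Put $\varepsilon_0=|\tilde x(t_0)|+|e_v(t_0)|$. Every solution exists for all $t\ge t_0$, and if $\varepsilon_0+|r(t_0)|\le R$ then
\begin{equation}\label{eq:main}
|\tilde x(t)|+|e_v(t)|+|\tilde u(t)|\le c_R\,\ee^{-\beta(t-t_0)}\varepsilon_0 .
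\end{equation}
Furthermore:
\begin{itemize}
\item in class (C), $r$ converges and $0\le r(t)-r(t_0)\le c_R\varepsilon_0$, so all signals and the gain $L$ are bounded;
\item in class (D), the equilibrium $(\tilde x,e_v,r)=(0,0,2\nu/\mu)$ is UGAS and locally exponentially stable;
\item in class (G), $r(t)-2\nu(t-t_0)$ converges, so $L$ is unbounded.
\end{itemize}
\end{theorem}

The number $r_*$ does not depend on the initial state of the robot, and no bound on that state is used in the design.

\begin{prf}
Let $[t_0,t_{\max})$ be the maximal interval of existence. By \eqref{eq:N} and \eqref{eq:r},
\begin{equation}\label{eq:gap}
\tfrac{d}{dt}(N-r)\le-\mu(N-r)-\nu-k\sigma .
\end{equation}
Let $t_1$ be the first time at which $N\le r$, and put $t_1=t_{\max}$ if there is none.

\emph{Step 1: $r$ overtakes $N$ in bounded time.} Put $g_0=\max\{0,(N-r)(t_0)\}$, so that $g_0\le c_R$. On $[t_0,t_1)$, integration of \eqref{eq:gap} gives
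\begin{equation}\label{eq:budget}
0<N-r\le g_0-\nu(t-t_0)-k\int_{t_0}^t\sigma .
\end{equation}
With \eqref{eq:r}, this yields $|r|\le R+2g_0$ and $|e|\le N\le R+3g_0$.

If $\nu>0$, then \eqref{eq:budget} gives $t_1-t_0\le g_0/\nu$. In class (C), $r$ is nondecreasing, so $N>r_*$ and hence $|e|>1$ on $[t_0,t_1)$. By Lemma~\ref{le:obs}, each unit subinterval adds to $\int\sigma$ at least a positive amount depending only on $R$. Thus $t_1-t_0\le c_R$ in all classes.

On $[t_0,t_1)$ both $e$ and $r$ are bounded by $c_R$, and $\phi_i$ and $\kappa$ vanish at zero. Therefore $|\tilde u|+|\dot e|+|\dot e_v|\le c_R(|e|+|e_v|)$, and Gronwall's inequality gives
\begin{equation}\label{eq:early}
|e|+|e_v|+|\tilde u|\le c_R\varepsilon_0 .
\end{equation}
The solution is thus bounded on a bounded interval, so $t_1<t_{\max}$. The bounds above hold at $t_1$ too, including when $t_1=t_0$.

\emph{Step 2: the virtual system contracts.} By \eqref{eq:gap}, $\ee^{\mu t}(N-r)$ is nonincreasing. Hence $r\ge N\ge\max\{1,|e|\}$ on $[t_1,t_{\max})$, and $e$ solves \eqref{eq:virtual} there. Since $|\sat_re_v|\le2r$, we have $\sigma\le r+2r\Lambda\le3r\Lambda$, and so $|\dot r|\le k_1r\Lambda$.

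Apply Proposition~\ref{pr:contract} to $\Delta=e-e_v$. By Step 1, $|\eta(t_1)|\le L(r(t_1))^4|\Delta(t_1)|\le c_R\varepsilon_0$. The input error $w=\kappa(\sat_re_v,t)-\kappa(e,t)$ satisfies $|w|\le\Lambda(r)|\Delta|$. Therefore
\begin{equation}\label{eq:w}
|e-e_v|+|w|\le c_R\,\ee^{-2\beta(t-t_1)}\varepsilon_0 .
\end{equation}
No upper bound on $r$ after $t_1$ has been used.

\emph{Step 3: tracking.} From \eqref{eq:V}, \eqref{eq:early} and \eqref{eq:w},
\begin{equation*}
\begin{split}
\sqrt{V(t)}&\le\ee^{-\beta(t-t_1)}\sqrt{V(t_1)}+c\int_{t_1}^t\ee^{-\beta(t-s)}|w|\,ds\\
&\le c_R\,\ee^{-\beta(t-t_1)}\varepsilon_0 .
\end{split}
\end{equation*}
By Lemma~\ref{le:state}, the same bound holds for $e$. It then holds for $\tilde x$, $e_v$, $\tilde u=\kappa(e,t)+w$ and $\sigma$. Equation \eqref{eq:r} is now linear with bounded forcing, so $t_{\max}=\infty$. Together with \eqref{eq:early} and $t_1-t_0\le c_R$, this proves \eqref{eq:main}.

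The statements on $r$ follow by integrating \eqref{eq:r}. In class (D), the norm of $(\tilde x,e_v,r-2\nu/\mu)$ is at most $c_R\ee^{-\beta'(t-t_0)}$ times its initial value, where $\beta'=\frac12\min\{\beta,\mu\}$. Since $R$ is arbitrary, this gives UGAS and local exponential stability.
\end{prf}

\begin{remark}
The feedback $\kappa$ enters only through the properties in Lemma~\ref{le:state}, so any state feedback with those properties can be used. If $e_v=e$ and $r\ge N$ at $t_0$, the trajectory produced by that state feedback is recovered exactly.
\end{remark}

\section{Example: a flexible-joint robot without link damping}

In class (C) the limit of $r$ depends on the initial state, so the closed loop as a whole is not asymptotically stable. We now show that in general this cannot be repaired, even if the motor velocities are also measured.

Take $n=2$. Choose a smooth function $h\ge1$ such that $h-1$ is supported in $(\frac12,1)$ and $\int(h(\rho)-1)\rho^{-2}d\rho\ge8$. Let $\mathcal C=\{0,(\pm1,0),(0,\pm1)\}$. In the disc of radius $a$ about each $o\in\mathcal C+2\pi\mathbb Z^2$, put
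\begin{equation}\label{eq:lens}
M_\ell(q)=I+\Big(h\big(\tfrac{|q-o|}{a}\big)^2-1\Big)\frac{(q-o)(q-o)^\top}{|q-o|^2},
\end{equation}
and put $M_\ell=I$ at the centres and outside the discs. The radius $a\le1/10$ depends only on $h$ and is fixed in the proof of Lemma~\ref{le:steer}. This matrix is smooth and $2\pi$-periodic, and $M_\ell\ge I$. It therefore satisfies the bounds usually assumed for revolute arms. We do not claim that it is the inertia matrix of a particular serial chain.

\begin{definition}
A \emph{motor-side controller} is a system of any finite order,
\begin{equation*}
\dot\xi=f_c(t,\xi,\theta,\omega),\qquad u=h_c(t,\xi,\theta,\omega),
\end{equation*}
where $f_c,h_c$ are bounded and Lipschitz on $[0,\infty)\times\mathcal B$ for each bounded set $\mathcal B$. It \emph{stabilizes} $q_d$ if the closed loop has a locally UAS solution $(x_d,\xi_d)$ with $\xi_d$ bounded.
\end{definition}

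The controller \eqref{eq:virtual}--\eqref{eq:u} is a motor-side controller.

\begin{theorem}\label{th:no}
Let $M_\ell$ be given by \eqref{eq:lens} and let $D_\ell=0$. Let $M_m,K>0$ and $D_m\ge0$ be any constant matrices, and let $P_\ell$ be smooth. Let $q_d$ be smooth, periodic and nonconstant, with $|q_d|\le1/16$. For every motor-side controller that stabilizes $q_d$ and every $\varrho>0$, there is a closed-loop solution on $[0,\infty)$ with
\begin{equation*}
|\tilde\theta|,\ |\tilde\omega|,\ |\xi-\xi_d|\le\varrho,\qquad|q|\le2,
\end{equation*}
and $\liminf_{t\to\infty}|v(t)|^2/t>0$.
\end{theorem}

The idea is as follows. At high speed the links nearly follow geodesics of $M_\ell$, and the discs deflect these like lenses. By visiting the discs in a suitable order, $q$ imitates on average a slow robot subject to a small load. The controller supplies the power that this load would absorb, and that power accumulates in the links.

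Energy growth by switching between hyperbolic orbits is the mechanism of Mather's acceleration theorem; see \citet{bolotin} and \citet{gelfreich}. Slow variables are steered in this way by \citet{brannstrom}. The lemma below is a graph argument of Conley--Moser type \citep{moser}. We prove it directly because the controller is neither Hamiltonian nor smooth.

Describe an $M_\ell$-unit tangent vector by $y=(q,\psi)$, where $\psi$ is its Euclidean angle. Let $\mathcal G(y)$ be the unit-speed geodesic field. A prime denotes $d/ds$, and $\wedge$ is the determinant of two plane vectors. Consider
\begin{equation}\label{eq:fast}
y'=\mathcal G(y)+F_1,\quad Z'=q-\bar q+F_2,\quad X'=F_3 .
\end{equation}
Here $Z\in\R^2$ and $X\in\R^j$, the vector $\bar q$ consists of the first two components of $X$, and $F=(F_1,F_2,F_3)$ is a function of $(y,Z,X)$.

\begin{lemma}\label{le:steer}
There is a radius $a$ such that, for each $j\ge2$, there are $\delta,Z_*>0$ with the following property. Suppose that the supremum norm and the Lipschitz constant of $F$ are at most $\delta$, and that $F_3=0$ wherever $|\bar q|\ge1/8$. Then for $Z(0)=0$ and any $X(0)$ with $|\bar q(0)|\le1/8$, there is $y(0)$ such that $|q(s)|\le2$ and $|Z(s)|\le Z_*$ for all $s\ge0$.
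\end{lemma}

\begin{prf}
The set $|\bar q|\le1/8$ is forward invariant. Write $Y=(Z,X)$.

\emph{Step 1: one disc.} In polar coordinates about a centre $o$, the metric is $h(\rho/a)^2d\rho^2+\rho^2d\varphi^2$. Along a unit-speed geodesic the angular momentum $\rho^2\varphi'=:ab$ is constant, and $h^2\rho'^2=1-a^2b^2/\rho^2$. If $|b|\le1/3$, the geodesic crosses the annulus $a/2\le\rho\le a$ once inward and once outward, and its length in the disc is $O(a)$. Integrating $d\varphi/d\rho$ shows that the outgoing ray is the undeflected ray rotated about $o$ by
\begin{equation*}
\chi(b)=2\int_{1/2}^1\frac{(h(\rho)-1)\,b}{\rho\sqrt{\rho^2-b^2}}\,d\rho .
\end{equation*}
This function is odd, and $d\chi/db\ge2\int(h-1)\rho^{-2}d\rho\ge16$.

\emph{Step 2: transit maps.} An \emph{edge} is an ordered pair $(o_0,o_1)$ of points of $\mathcal C$, exactly one of which is $0$. Its \emph{section} consists of the states with $q$ on the perpendicular bisector of the edge, near the midpoint, and with direction near $o_1-o_0$. We use the coordinates $(b,\alpha,Y)$ on it, where $\alpha$ is the angle from $o_1-o_0$ to the direction $\psi$ and
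\begin{equation*}
ab=(q-o_1)\wedge(\cos\psi,\sin\psi).
\end{equation*}

Let $(o_1,o_2)$ be a following edge, with turning angle $\vartheta\in(-\pi,\pi]$. For $F=0$, the transit through the disc at $o_1$ to the next section is given by
\begin{equation}\label{eq:transit}
\begin{split}
\alpha^+&=\alpha+\chi(b)-\vartheta,\qquad b^+=b-a^{-1}\sin\alpha^+,\\
Z^+&=Z+\textstyle\int_0^Tq\,ds-T\bar q,\qquad X^+=X .
\end{split}
\end{equation}
We consider it on the set $\mathcal D$ defined by $|b|\le1/4$, $|\alpha|\le a$, $|\alpha+\chi(b)-\vartheta|\le a$ and $|\bar q|\le1/8$. There the path stays within $O(a)$ of two half-edges. Its length is $T=1+O(a)$, and $\int_0^Tq\,ds=(o_0+6o_1+o_2)/8+O(a)$. Fix $a\le1/10$ so small that the path meets no other disc, $T\le2$, $|q|\le3/2$, and
\begin{equation}\label{eq:increment}
\big|Z^+-Z-\tfrac18(o_0+6o_1+o_2)+\bar q\big|\le\tfrac1{40}.
\end{equation}

The map \eqref{eq:transit} is smooth near $\mathcal D$, with $|\partial Y^+/\partial Y|\le1+T\le3$. Let $\Gamma\ge1$ bound $|\partial Y^+/\partial b|$ and $|\partial Y^+/\partial\alpha|$ on $\mathcal D$, for all pairs of edges.

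For $F\ne0$, the transit map differs from \eqref{eq:transit} by a remainder whose size and local Lipschitz constant are $O(\delta)$, uniformly on $\mathcal D$. Indeed, near the paths considered, the unperturbed field and its first two derivatives are bounded, the lengths are bounded, and the sections are uniformly transversal. For smooth $F$ the claim follows from Gronwall's inequality, applied to the flow and its variational equation, and from the implicit function theorem. The constants involve only the $C^1$ norm of $F$, so the Lipschitz case follows by mollification.

\emph{Step 3: any following edge can be chosen.} Call a curve in a section \emph{admissible} if it is a graph $b\mapsto(\alpha(b),Y(b))$ over $[-\frac14,\frac14]$ on which $|\alpha|\le a$, $|\bar q|\le1/8$, $\alpha$ is $1$-Lipschitz and $Y$ is $\Gamma$-Lipschitz. Fix $\delta\le1/2$ so small that, along the part of any admissible curve in $\mathcal D$, the remainder has size at most $a/4$ and is $1$-Lipschitz in $b$. We also require that the perturbed paths have $|q|\le2$ and duration at most $5/2$.

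Along an admissible curve, $\Theta(b)=\alpha(b)+\chi(b)-\vartheta$ increases with slope at least $15$, and $\pm\Theta(\pm\frac14)\ge4-\pi-a>a$. Restrict $b$ to the interval on which $|\Theta|\le3a/4$. There the perturbed map has $|\alpha^+|\le a$, and its increments for $\Delta b>0$ satisfy
\begin{align*}
-\Delta b^+&\ge9\Delta\Theta-2\Delta b\ge8\Delta\Theta\ge120\,\Delta b,\\
|\Delta\alpha^+|&\le\Delta\Theta+\Delta b\le|\Delta b^+|,\\
|\Delta Y^+|&\le(3\Gamma+2\Gamma+1)\Delta b\le\Gamma|\Delta b^+| .
\end{align*}
Since $a^{-1}\sin(3a/4)>0.7$, we have $b^+>\frac14$ at the left end of the interval and $b^+<-\frac14$ at the right end. Hence a compact subarc of the curve is mapped onto an admissible curve in the section of $(o_1,o_2)$.

\emph{Step 4: choice of the itinerary.} Start with the curve $\alpha=0$, $Y=(0,X(0))$ in the section of any edge $(o_0,0)$. Given an admissible curve in such a section, let $Z_0$ be its value of $Z$ at $b=0$. Choose $o\in\mathcal C\setminus\{0\}$ with $o^\top Z_0\le-|Z_0|/\sqrt2$. Since $|Z-Z_0|\le\Gamma/4$, we have $o^\top Z\le-|Z|/\sqrt2+\Gamma/2$ on the whole curve.

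Apply Step 3 to the edge $(0,o)$ and then to $(o,0)$. By \eqref{eq:increment} and the bound on the remainder, the value $Z^{++}$ after this round trip satisfies
\begin{equation*}
\big|Z^{++}-Z-\tfrac78o-\tfrac18o_0\big|\le\tfrac14+\tfrac1{10}.
\end{equation*}
Because $\frac7{8\sqrt2}-\frac18-\frac14-\frac1{10}>\frac18$ and $|Z^{++}-Z|^2\le2$, it follows that
\begin{equation*}
|Z^{++}|^2\le|Z|^2-\tfrac14|Z|+\Gamma+2 .
\end{equation*}
Repeat the round trip indefinitely. By induction, $|Z|\le4\Gamma+10$ at the end of each one. In between, $|Z'|\le3$ for a duration of at most $5$, so $|Z|\le Z_*:=4\Gamma+25$. The initial conditions retained at the successive stages form a decreasing sequence of nonempty compact arcs. Any point of their intersection gives the required solution.
\end{prf}

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:no}.}
Let $\varpi>0$ be the mean of $|\dot q_d|^2$ over a period. We may decrease $\varrho$ so that $\varrho\le1/32$ and $\varrho\sup|\dot q_d|\le\varpi/2$.

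\emph{Step 1: a fictitious slow robot.} For $\epsilon>0$, append to the closed loop the variables $\bar q$, $\bar v=\dot{\bar q}$ and $z$, governed by
\begin{equation*}
\begin{split}
M_\ell(\bar q)\dot{\bar v}+C_\ell(\bar q,\bar v)\bar v+\nabla P_\ell(\bar q)&=K(\theta-\bar q)-\epsilon\dot q_d,\\
\dot z&=q-\bar q .
\end{split}
\end{equation*}
They do not act on the robot or on the controller. Put $\bar\omega=\omega-Gz$. Then
\begin{equation*}
\dot\theta=\bar\omega+Gz,\qquad M_m\dot{\bar\omega}=-D_m\omega-K(\theta-\bar q)+u .
\end{equation*}
Let $\bar x=(\theta,\bar\omega,\bar q,\bar v)$ and $\mathsf d=|(\bar x-x_d,\xi-\xi_d)|$. While $\mathsf d\le1$ and $|z|\le1$, the pair $(\bar x,\xi)$ satisfies the closed-loop equations up to an error $O(\epsilon+|z|)$. By Lemma~\ref{le:total}, we can fix $\epsilon,z_0>0$ such that
\begin{equation}\label{eq:tube}
\begin{split}
&\mathsf d(0)=0\ \text{ and }\ |z|\le z_0\text{ on }[0,T]\\
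&\qquad\Longrightarrow\quad\mathsf d\le\varrho/2\text{ on }[0,T].
\end{split}
\end{equation}

\emph{Step 2: energy balance.} Let $S=(v^\top M_\ell v)^{1/2}$ and
\begin{equation*}
\mathcal E=\tfrac12S^2+P_\ell(q)+\tfrac12(\theta-q)^\top K(\theta-q).
\end{equation*}
Let $\bar{\mathcal E}$ be the same function evaluated at $(\bar q,\bar v,\theta)$. Then $\dot{\mathcal E}=\omega^\top K(\theta-q)$ and $\dot{\bar{\mathcal E}}=\omega^\top K(\theta-\bar q)-\epsilon\bar v^\top\dot q_d$. Hence
\begin{equation}\label{eq:pump}
\tfrac d{dt}\big(\mathcal E-\bar{\mathcal E}+\omega^\top Kz\big)=\epsilon\,\bar v^\top\dot q_d+\dot\omega^\top Kz .
\end{equation}

Suppose that the hypotheses of \eqref{eq:tube} hold and that $|q|\le2$ on $[0,T]$. Then $\omega$, $\dot\omega$, $\bar{\mathcal E}$ and $\mathcal E-\frac12S^2$ are bounded independently of $S$ and $T$. Decrease $z_0$ so that $|\dot\omega^\top Kz|\le\epsilon\varpi/4$ and $|Gz|\le\varrho/2$. Since $\bar v^\top\dot q_d\ge|\dot q_d|^2-\varpi/4$, integration of \eqref{eq:pump} gives
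\begin{equation}\label{eq:growth}
S(t)^2\ge S(0)^2+\epsilon\varpi t-c_0,\qquad0\le t\le T,
\end{equation}
with $c_0$ independent of $S(0)$ and $T$.

\emph{Step 3: fast time.} Put $ds=S\,dt$, $Z=Sz$ and
\begin{equation*}
X=(\bar q,\bar v,\theta,\bar\omega,\xi,t,S).
\end{equation*}
The unit vector $\mathsf n=v/S$ is a smooth function of $y$. With $f=K(\theta-q)-\nabla P_\ell(q)$ we have $\dot S=\mathsf n^\top f$. The extended closed loop takes the form \eqref{eq:fast}, with
\begin{equation*}
\begin{split}
F_1&=S^{-2}\big(0,\ |\mathsf n|^{-2}\,\mathsf n\wedge M_\ell^{-1}f\big),\\
F_2&=S^{-2}(\mathsf n^\top f)Z,\qquad F_3=S^{-1}\dot X .
\end{split}
\end{equation*}
The vector $\dot X$ depends on $S$ only through $z=Z/S$. Extend all time-dependent data to $t<0$ by their values at $0$. For $S_0\ge1$, define
\begin{align*}
\Omega_1&=\{|q|\le2,\ |Z|\le Z_*,\ \mathsf d\le\varrho,\ S\ge S_0/2\},\\
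\Omega_2&=\{|q|<3,\ |Z|<Z_*+1,\ \mathsf d<2\varrho,\ S>S_0/4\}.
\end{align*}
On $\Omega_2$, the size and the Lipschitz constant of $F$ are $O(1/S_0)$. The function $\mathsf d$ is Lipschitz in $X$, because $\dot x_d$ and $\dot\xi_d$ are bounded. We can therefore multiply $F$ by a cutoff that equals $1$ on $\Omega_1$, vanishes outside $\Omega_2$, and has a Lipschitz constant independent of $S_0$. The product vanishes where $|\bar q|\ge1/8$, since there $\mathsf d\ge1/16\ge2\varrho$.

\emph{Step 4: the unbounded solution.} Choose $S_0$ so large that Lemma~\ref{le:steer} applies to the cut-off system, that $2Z_*/S_0\le z_0$, and that $S_0^2-c_0>S_0^2/4$. Take $X(0)$ with $t=0$, $\mathsf d=0$ and $S=S_0$. The lemma gives a solution with $|q|\le2$ and $|Z|\le Z_*$ for all $s\ge0$.

As long as this solution stays in $\Omega_1$, it solves the true extended closed loop and has $|z|=|Z|/S\le z_0$. By \eqref{eq:tube} and \eqref{eq:growth}, it then has $\mathsf d\le\varrho/2$ and $S>S_0/2$. By continuity it never leaves $\Omega_1$. Since $\dot S$ is bounded on $\Omega_1$, the integral $s=\int S\,dt$ is finite on bounded time intervals, so $t\to\infty$ as $s\to\infty$. Thus \eqref{eq:growth} holds for all $t\ge0$. The remaining bounds follow from $\mathsf d\le\varrho/2$ and $|Gz|\le\varrho/2$.\hfill$\square$

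\begin{corollary}\label{co:iff}
Take the robot and the reference of Theorem~\ref{th:no}, with $P_\ell$ as in Assumption~\ref{as:1}, but let $D_\ell=dI$ with $d\ge0$. A motor-side controller that makes a bounded solution $(x_d,\xi_d)$ UGAS exists if and only if $d>0$. For every $d\ge0$, motor positions suffice for exponential tracking from all initial states of the robot, with all signals bounded.
\end{corollary}

\begin{prf}
The robot is in class (C). Since $M_\ell$ is bounded, it is also in class (D) when $d>0$. Apply Theorems~\ref{th:main} and~\ref{th:no}.
\end{prf}

\begin{remark}
For $d=0$ in Corollary~\ref{co:iff}, no function $N$ as in Lemma~\ref{le:N} satisfies \eqref{eq:N} with $\mu>0$. Otherwise the proof of Theorem~\ref{th:main} would give UGAS. Hence class (C) cannot be treated with an exponentially forgetting norm estimator of this kind.
\end{remark}

\section{Conclusion}

Under Assumption~\ref{as:1}, motor positions suffice for global tracking of FJRs at any exponential rate. No link position, velocity, acceleration or jerk is measured. For the standard model with constant, possibly zero, damping, all signals are bounded. With constant motor parameters and uniformly damped links, the closed loop is UGAS, and the example shows that this can be impossible without link damping.

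The design needs an exact model, the overshoot $c_R$ depends on the size of the initial state, and the gains are conservative. In class (C), persistent measurement noise can make $r$ drift. Two questions remain open here: whether the gain can be kept bounded throughout class (G), and whether the obstruction of Section 5 occurs for the inertia matrix of a serial arm.

\end{document}
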